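# A SHORT PROOF OF CONJUGATE GRADIENT ERROR BOUNDS FOR SINGULAR SYSTEMS OF LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Cao's error bound for the Concus–Golub–Widlund method applied to a consistent real system $Ax=b$, where $A$ is positive semidefinite and $\mathcal N(A+A^T)=\mathcal N(A)\cap\mathcal N(A^T)$. The proof uses the orthogonality of the residuals and one conserved quadratic form. It needs no minimization property, no matrix polynomials and no spectral decomposition. The same form gives Cao's bound for symmetrizable iterations whose preconditioner does not enlarge the null space of $A$.

## §1. Introduction

The method of Concus and Golub [2] and Widlund [12] (the CGW method) solves a nonsymmetric system by a three-term recurrence, with the symmetric part as preconditioner. Cao [1] extended it to consistent positive semidefinite systems with $\mathcal N(A+A^T)=\mathcal N(A)\cap\mathcal N(A^T)$. His Theorem 4.3 bounds the error at every step, even or odd. We take this to be the main theorem of [1] and prove it, with the same hypotheses and the same constant, as Theorem 4.1 below.

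The established proof rests on optimality properties due to Hageman, Luk and Young [7], Eisenstat [5], and Szyld and Widlund [11]; see [4, 6] for recent accounts. In [1], which follows [5], the orthogonality of the residuals is followed by four further steps:

1. The error is expressed by a polynomial of fixed parity in the iteration matrix.
2. The even and odd iterates are shown to solve two minimization problems.
3. The error is compared with that of other polynomials.
4. A Chebyshev polynomial is estimated on the imaginary spectrum of the iteration matrix.

Here these steps are replaced by a change of sign (Lemma 4.2) and one expansion of a quadratic form (Lemma 2.1). The only inequality needed is that of Cauchy and Schwarz. Lemma 2.1 also gives the other two conjugate gradient bounds of [1], Theorems 3.2 and 3.3. These are treated in §3, which is not needed for §4.

The orthogonality Lemmas 3.1 and 4.1 are classical [8, 2, 12], and Lemma 4.2 is a form of the relations behind the optimality results in [5]. We prove all three. The contribution of this note is Lemma 2.1 and its use, which we have not found in the literature. The closest argument known to us is the potential function proof of Karimi and Vavasis [10] for symmetric positive definite systems. It also avoids Krylov optimality, but gives a weaker convergence factor. The idea of deriving a rate from a quadratic identity and orthogonality relations also appears in Drori and Taylor [3]. Residual bounds of another kind for the CGW method are given in [9].

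All spaces are real and arithmetic is exact. We write $\mathcal N(A)$, $\mathcal R(A)$ and $A^+$ for the null space, range and Moore–Penrose inverse of $A$, and $(\cdot,\cdot)$ for the Euclidean inner product of $E^n$. Each section has its own inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. Throughout, $A\ne0$, $b\in\mathcal R(A)$, and $x^0\in E^n$ is arbitrary. An iteration stops when its pseudo-residual vanishes, and statements about it refer to the iterates up to and including that step.

## §2. A Basic Inequality

Let $V$ be an inner product space, let $\theta=\pm1$ and $0\le s<1$, and let $S$ be a linear operator on $V$ such that

$$\langle Su,v\rangle=\theta\langle u,Sv\rangle,\qquad \|Su\|\le\frac{2s}{1+\theta s^2}\|u\|\qquad(u,v\in V).\tag{2.1}$$

**Lemma 2.1.** *Let $\nu\ge1$, and suppose that $e_0,\dots,e_\nu\in V$ satisfy, for $0\le j<k\le\nu$,*

$$\langle e_j,e_k\rangle=\|e_k\|^2\quad(k-j\text{ even}),\qquad \langle Se_j,e_k\rangle=\|e_k\|^2\quad(k-j\text{ odd}).\tag{2.2}$$

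*Then*

$$\|e_\nu\|\le\frac{2s^\nu}{1+\theta^\nu s^{2\nu}}\|e_0\|.\tag{2.3}$$

*Proof.* If $s=0$, then $S=0$ and $\|e_\nu\|^2=\langle Se_{\nu-1},e_\nu\rangle=0$. Otherwise put $\gamma=s^{-1}+\theta s>0$ and

$$Q(u,v)=\|u\|^2+\|v\|^2-\gamma\langle Su,v\rangle .$$

By (2.1), $Q(u,v)\ge(\|u\|-\|v\|)^2\ge0$ and $Q(v,\theta u)=Q(u,v)$.

Let $m_{-1}=0$, $m_0=1$, $u_{-1}=0$, $u_0=e_0$, and for $1\le k\le\nu$ define

$$m_k=\gamma m_{k-1}-\theta m_{k-2},\qquad c_k=m_k-\theta m_{k-2},\qquad u_k=\theta u_{k-2}+c_ke_k .$$

The numbers $c_k$ obey the same recurrence as the $m_k$, with $c_1=\gamma$ and $c_2=\gamma^2-2\theta$. Hence $c_k=s^{-k}+(\theta s)^k>0$.

By induction, $u_k$ is a linear combination of $e_k,e_{k-2},\dots$ whose coefficients add up to $m_k$. Thus (2.2) gives

$$\langle u_{k-2},e_k\rangle=m_{k-2}\|e_k\|^2,\qquad\langle Su_{k-1},e_k\rangle=m_{k-1}\|e_k\|^2 .$$

Since $\gamma m_{k-1}-2\theta m_{k-2}=c_k$, expanding $Q$ yields, for every real $t$,

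$$Q(u_{k-1},\,\theta u_{k-2}+te_k)=Q(u_{k-2},u_{k-1})+t(t-c_k)\|e_k\|^2.\tag{2.4}$$

Taking $t=c_k$ shows that $Q(u_{k-1},u_k)$ is independent of $k$, so it equals $Q(0,e_0)=\|e_0\|^2$. Taking $k=\nu$ and $t=c_\nu/2$ now gives

$$0\le\|e_0\|^2-\tfrac14c_\nu^2\|e_\nu\|^2,$$

which is (2.3). ∎

**Remark.** The number $c_k/2$ is the modulus of the $k$-th Chebyshev polynomial at $\gamma/2$ if $\theta=1$, and at $i\gamma/2$ if $\theta=-1$. This explains why the classical constants appear, but it is not used. Unlike the polynomial argument, the lemma gives no refinement for clustered eigenvalues.

## §3. Conjugate Gradient Acceleration of a Symmetrizable Method

Consider a basic iteration with matrix $T=I-B$, where $B=HA$. As in [1, §3], assume that $\mathcal N(B)=\mathcal N(A)$ and that $WBW^{-1}$ is symmetric positive semidefinite for some nonsingular $W$. Then $B$ is self-adjoint for $(u,v)_W=(Wu,Wv)$ and positive definite on $V=\mathcal R(B)$, and $E^n=\mathcal N(A)\oplus V$.

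Let $x^{**}$ be the solution of $Ax=b$ that lies in $V$, and let $x_1^0$ be the component of $x^0$ in $\mathcal N(A)$. The accelerated method is

$$\begin{aligned}
&\delta_k=H(b-Ax^k),\qquad p_0=\delta_0,\qquad p_k=\delta_k+\beta_kp_{k-1},\qquad x^{k+1}=x^k+\alpha_kp_k,\\
&\alpha_k=\frac{(p_k,\delta_k)_W}{(p_k,Bp_k)_W},\qquad \beta_k=-\frac{(\delta_k,Bp_{k-1})_W}{(p_{k-1},Bp_{k-1})_W}.
\end{aligned}\tag{3.1}$$

The vectors $\delta_k$, $p_k$ and $e_k=x^k-x_1^0-x^{**}$ lie in $V$, and $\delta_k=-Be_k$. Put

$$K_k=\operatorname{span}\{p_j:j<k\}=\operatorname{span}\{\delta_j:j<k\}.$$

**Lemma 3.1.** *The method (3.1) is well defined, and $\delta_k$ and $Bp_k$ are $W$-orthogonal to $K_k$.*

*Proof.* There is nothing to prove for $k=0$. Assume the assertion up to $k$, and let $\delta_k\neq0$. Then $(p_k,\delta_k)_W=(\delta_k,\delta_k)_W>0$, so $p_k\ne0$ and $\alpha_k>0$.

The vector $\delta_{k+1}=\delta_k-\alpha_kBp_k$ is orthogonal to $K_k$ by hypothesis, and to $p_k$ by the choice of $\alpha_k$. For $j<k$ we have $Bp_j=(\delta_j-\delta_{j+1})/\alpha_j\in K_{k+1}$, whence

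$$(p_{k+1},Bp_j)_W=(\delta_{k+1},Bp_j)_W+\beta_{k+1}(p_k,Bp_j)_W=0 .$$

For $j=k$ the same expression vanishes by the choice of $\beta_{k+1}$. ∎

Give $V$ the inner product $\langle u,v\rangle=(Bu,v)_W$. Its norm is the $[W^TW(I-T)]^{1/2}$-norm of [1]. Let $\ell$ and $L$ be the least and greatest positive eigenvalues of $B$.

**Theorem 3.1** ([1, Theorem 3.3]). *Under the assumptions of this section, the iterates (3.1) satisfy, for $\nu\ge1$,*

$$\|e_\nu\|\le\frac{2\tilde r^{\nu/2}}{1+\tilde r^\nu}\|e_0\|,\qquad \tilde r=\frac{1-\sqrt{1-\tilde\sigma^2}}{1+\sqrt{1-\tilde\sigma^2}},\qquad\tilde\sigma=\frac{L-\ell}{L+\ell}.\tag{3.2}$$

*Proof.* For $j<k$, both $e_j-e_k$ and $\delta_j$ lie in $K_k$. By Lemma 3.1,

$$\langle e_k,e_j-e_k\rangle=-(\delta_k,e_j-e_k)_W=0,\qquad\langle Be_j,e_k\rangle=(\delta_j,\delta_k)_W=0 .$$

Hence (2.2) holds for $S=I-2B/(L+\ell)$. This operator is self-adjoint on $V$ with eigenvalues in $[-\tilde\sigma,\tilde\sigma]$, and $\tilde\sigma=2s/(1+s^2)$ for $s=\tilde r^{1/2}$. Apply Lemma 2.1 with $\theta=1$. ∎

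For symmetric positive semidefinite $A$, the choice $H=W=I$ gives [1, Theorem 3.2].

## §4. The Error Bound for the CGW Method

Assume now that $(Ax,x)\ge0$ for all $x$ and that

$$\mathcal N(A+A^T)=\mathcal N(A)\cap\mathcal N(A^T).\tag{4.1}$$

Write $A=M-N$, where $M=(A+A^T)/2$ and $N=(A^T-A)/2$. Give $V=\mathcal R(M)$ the inner product $\langle u,v\rangle=(Mu,v)$, whose norm is the $M^{1/2}$-norm of [1]. The CGW method is

$$\begin{aligned}
&\delta_k=M^+(b-Ax^k),\qquad x^{k+1}=\rho_{k+1}(x^k+\delta_k)+(1-\rho_{k+1})x^{k-1},\\
&\rho_1=1,\qquad\frac1{\rho_{k+1}}=1+\frac{\|\delta_k\|^2}{\rho_k\|\delta_{k-1}\|^2}\quad(k\ge1).
\end{aligned}\tag{4.2}$$

Vectors with index $-1$ are taken to be zero. Clearly $0<\rho_k\le1$.

We first pass to $V$. If $Ax=0$, then $(Mx,x)=0$ and so $Mx=0$. Together with (4.1) this gives $\mathcal N(A)=\mathcal N(M)\subset\mathcal N(N)$. Taking orthogonal complements, we get $\mathcal R(N)\subset V=\mathcal R(A^T)$.

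Let $T$ be the restriction of $M^+N$ to $V$. Since $MM^+N=N$, we have $\langle Tu,v\rangle=(Nu,v)$, so $T$ is skew-adjoint on $V$. Let $\Lambda$ be its operator norm. (This is also its spectral radius, as in [1], but only the norm is used.)

Let $x_1^0$ be the orthogonal projection of $x^0$ on $\mathcal N(A)$, and put

$$e_k=x^k-x_1^0-A^+b .$$

This is the vector denoted by $\varepsilon_2^k$ in [1]. Since $e_0$ and all the $\delta_k$ lie in $V$, so do all the $e_k$. Then (4.2) gives

$$\delta_k=(T-I)e_k,\qquad e_{k+1}=\rho_{k+1}Te_k+(1-\rho_{k+1})e_{k-1}.\tag{4.3}$$

In particular,

$$\|\delta_k\|^2=\|e_k\|^2+\|Te_k\|^2,\tag{4.4}$$

so the method stops only when $e_k=0$. The next two lemmas use only (4.3), the formula for $\rho_k$, and the skew-adjointness of $T$.

**Lemma 4.1.** *The vectors $\delta_k$ are mutually orthogonal in $V$.*

*Proof.* By (4.3), $\delta_{j+1}=\rho_{j+1}T\delta_j+(1-\rho_{j+1})\delta_{j-1}$. Suppose that $\delta_0,\dots,\delta_k$ are mutually orthogonal. Then $\langle\delta_{k+1},\delta_k\rangle=0$, because $\langle T\delta_k,\delta_k\rangle=0$.

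For $j<k$ the recurrence gives $\langle\delta_k,T\delta_j\rangle=\langle\delta_k,\delta_{j+1}\rangle/\rho_{j+1}$, and therefore

$$\langle\delta_{k+1},\delta_j\rangle=-\frac{\rho_{k+1}}{\rho_{j+1}}\langle\delta_k,\delta_{j+1}\rangle+(1-\rho_{k+1})\langle\delta_{k-1},\delta_j\rangle .$$

Both terms vanish for $j<k-1$. For $j=k-1$ they cancel by the definition of $\rho_{k+1}$. ∎

**Lemma 4.2.** *The errors $e_k$ satisfy (2.2) with $S=T$.*

*Proof.* Let $j<k$. From

$$e_{i+1}-e_i=\rho_{i+1}\delta_i-(1-\rho_{i+1})(e_i-e_{i-1})$$

and $\rho_1=1$ we see that $e_j-e_k\in\operatorname{span}\{\delta_0,\dots,\delta_{k-1}\}$. By Lemma 4.1 this vector is orthogonal to $(I-T)e_k$. As $T$ is skew-adjoint, this says that

$$\langle e_j,e_k\rangle+\langle Te_j,e_k\rangle=\|e_k\|^2.\tag{4.5}$$

Now replace $T$ by $-T$ and each $e_i$ by $(-1)^ie_i$. The recurrence for the $e_i$ in (4.3) is preserved. By (4.4) the new pseudo-residuals have the same norms as the old ones, so the formula for the $\rho_i$ is preserved too. Hence (4.5) applies to the new sequence, and gives

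$$\langle e_j,e_k\rangle-\langle Te_j,e_k\rangle=(-1)^{k-j}\|e_k\|^2.\tag{4.6}$$

Add (4.5) and (4.6) if $k-j$ is even, and subtract them if it is odd. ∎

**Theorem 4.1** ([1, Theorem 4.3]). *Let $A$ be positive semidefinite and satisfy (4.1), and let $b\in\mathcal R(A)$. For every $x^0$, the iterates (4.2) satisfy, for $\nu\ge1$,*

$$\|e_\nu\|_{M^{1/2}}\le\frac{2\tilde r^{\nu/2}}{1+(-1)^\nu\tilde r^\nu}\,\|e_0\|_{M^{1/2}},\qquad\tilde r=\frac{\sqrt{1+\Lambda^2}-1}{\sqrt{1+\Lambda^2}+1}.\tag{4.7}$$

*Proof.* For $s=\tilde r^{1/2}$ we have $0\le s<1$ and $2s/(1-s^2)=\Lambda$. By Lemma 4.2, Lemma 2.1 applies with $S=T$ and $\theta=-1$. ∎
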